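# DISTRIBUTED LEARNING OF THE SHORTEST PATH WITH OPTIMAL REGRET AND Θ(log\* T) MESSAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Packets cross an undirected network whose edge weights are random with unknown distributions. A node starts with only its list of neighbors and observes only the edges on which it forwards. For $T$ packets, Tehrani and Zhao obtained regret and message complexity of order $\log T$, given a lower bound on the gap between the two best paths. We determine the optimal growth in $T$ of both quantities for loop-free routing. Our horizon-free algorithm sends $O(|E|+|V|\log^*T)$ messages in at most $2\log^*T+3$ rounds on every sample path, where $\log^*$ is the iterated logarithm. For independent edges, it attains the exact asymptotic regret constant of the best centralized learner, with no knowledge of the gap. Conversely, on a cycle, every policy with polylogarithmic regret needs $(2-o(1))\log^*T$ rounds and $\Omega(|V|\log^*T)$ messages in the worst case.

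***Index Terms*—Shortest path routing, combinatorial semi-bandit, message complexity, asymptotic optimality.**

## I. INTRODUCTION

A source sends a stream of packets to a destination and must learn the cheapest route from the weights that the packets encounter. Most of these weights are observed far from the nodes whose decisions depend on them. Learning therefore has two costs: the regret from poor routes, and the control messages that carry observations through the network.

### I-A. Optimal Regret with Few Messages

The DBFL algorithm of Tehrani and Zhao [1, Theorem 1] has regret $O(\Gamma|V|\log T)$ and message complexity $O(\Gamma|V|^2\log T)$, where

$$\Gamma=\left(\frac{2LB^2d^2}{c^2}+\frac1{\log2}\right)|E|.$$

Here $L$ bounds the number of hops, $B$ is the range of the weights, $d$ is the dimension of the path set, and $c$ is a known lower bound on the gap $\Delta$ between the two best paths.

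We propose Routing with Local Alarms (RLA). In the table, $C(\nu)\le B^2|E|/(2\Delta)$ is the optimal centralized constant.

| | DBFL | RLA | Lower bound |
|---|---|---|---|
| Regret, independent edges | $O(\Gamma\lvert V\rvert\log T)$ | $(C(\nu)+o(1))\log T$ | $(C(\nu)-o(1))\log T$ |
| Messages, worst case | $O(\Gamma\lvert V\rvert^2\log T)$ | $O(\lvert E\rvert+\lvert V\rvert\log^*T)$ | $\Omega(\lvert V\rvert\log^*T)$ |
| Rounds, worst case | $O(\Gamma\log T)$ | $2\log^*T+3$ | $(2-o(1))\log^*T$ |

Under arbitrary dependence between edges, the regret bound is multiplied by $L$. A bound $c$ is needed only for a polynomial finite-time guarantee. The *expected* number of messages of RLA can be made to grow arbitrarily slowly. We show that it cannot stay bounded for a policy that attains $C(\nu)$.

The algorithm rests on three observations.

1. Once the nodes share an estimate, each can test it on its own edges and stay silent while it fits. The probabilities of silence multiply across independent edges, so silence gives the same error exponent as a centralized test.
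2. An estimate from $n$ samples is ever contradicted with probability exponentially small in $n$. Its replacement can therefore use exponentially more samples at bounded expected cost. This gives $\log^*T$.
3. When an estimate is refined without having been contradicted, the evidence already collected can be credited to its successor. This preserves the exact regret constant.

### I-B. Related Work

Centralized learning of the shortest path is a combinatorial semi-bandit problem. For dependent edges and routes chosen in advance, the optimal order is $|E|L\Delta^{-1}\log T$ [5]. For independent edges, the factor $L$ was reduced or removed in [6]–[9]. The exact constant comes from the theory of Lai and Robbins [2] and Graves and Lai [3]. It was derived for routing with geometric delays by Talebi et al. [4], and its computation for Gaussian weights is studied in [10]. These policies, including the hop-by-hop policies of [4], have free access to remote observations.

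In cooperative bandits, [11] and [12] obtain communication independent of $T$ by tuning to a known horizon. Proutiere and Wang [13] attain the optimal constant with finite expected communication, because a single leader can explore every arm and see the outcomes. Theorem 2(c) shows that this is impossible in routing. Horizon-free batched bandits attain the optimal constant with slightly more than $\log\log T$ batches, and cannot do so with $O(\log\log T)$ [14]. Local alarms avoid that barrier. We know of no earlier $\log^*T$ upper or lower bound on the communication of horizon-free bandit learning.

Several ingredients are borrowed. Exploring at estimated optimal rates goes back to [3]. Nguyen and Dam [15] test a stored solution and repair it with fresh samples to save oracle queries in matroid bandits. Combining local typicality tests is the method of zero-rate distributed detection [16], [17]. Lemma 1 is a Kiefer–Wolfowitz argument [19], and Theorem 2(a) is the standard regret lower bound, included for completeness.

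## II. PROBLEM STATEMENT

Let $G(V,E)$ be a connected undirected graph with $m=|E|$ edges. Let $\mathcal P$ be the set of simple paths from the source $S$ to the destination $F$, with $|\mathcal P|\ge2$. Let $E_0$ be the set of edges on these paths, and let $L$ bound their number of edges. One may take $L=|V|-1$.

Packet $t$ follows a path $P_t\in\mathcal P$ in slot $t$. The weight vectors $(W_e(t))_{e\in E}$ are i.i.d. over $t$. Edge $e$ has marginal distribution $\nu_e$ and mean $\mu_e$, with support in a known interval $[d_{\min},d_{\max}]$, $0<d_{\min}<d_{\max}$. Put

$$B=d_{\max}-d_{\min},\qquad D=Ld_{\max}.$$

All distributions below are supported on this interval. For such a distribution $Q$, we write $\bar Q$ for its mean and $Q(x)$ for its distribution function. We use the convention $0\cdot\infty=0$.

Nodes have distinct identifiers and know their neighbors and the slot number. The node that forwards packet $t$ over $e$ observes $W_e(t)$. Control messages are exchanged between slots, and *round* $t$ is the interval after slot $t$. Each transmission over one edge counts as one message. Among rounds $0,\dots,T$, let $M(T)$ be the number of messages and $A(T)$ the number of rounds in which a message is sent. We write $\log^*T$ for the number of natural logarithms needed to bring $T$ to at most $1$.

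Let $\mu(U)=\sum_{e\in U}\mu_e$, $\mu^*=\min_{P\in\mathcal P}\mu(P)$ and $\Delta_P=\mu(P)-\mu^*\le D$. Let $\Delta$ be the smallest positive $\Delta_P$. The regret is

$$R(T)=\mathbb E\sum_{t\le T}\sum_{e\in P_t}W_e(t)-T\mu^*.$$

It equals $\mathbb E\sum_{t\le T}\Delta_{P_t}$ if each route is fixed before its slot, or if the edges are independent. Policies do not know $T$. A policy is *consistent* if $R(T)=o(T^a)$ for all $a>0$ on every instance with independent edges.

## III. EXPLORATION RATES UNDER KNOWN DISTRIBUTIONS

In this section the shortest path $P^*$ is unique. A *plan* assigns a rate $\alpha_P\ge0$ to each path other than $P^*$. It samples edge $e$ at rate $w_e=\sum_{P\ni e}\alpha_P$, and its *cost* is $\sum_P\alpha_P\Delta_P$.

The Graves–Lai constant $C(\nu)$ is the infimum of the cost over plans such that, for every $P\ne P^*$ and all distributions $\lambda_e$,

$$\sum_{e\in P\setminus P^*}\bar\lambda_e<\mu(P^*\setminus P)\quad\Longrightarrow\quad\sum_{e\in P\setminus P^*}w_e\,\mathrm{KL}(\nu_e,\lambda_e)\ge1.\tag{1}$$

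For $e\in E_0\setminus P^*$, let $\Delta_e=\min_{P\ni e}\Delta_P$. Define

$$H=B^2\sum_{e\in E_0\setminus P^*}\frac1{\Delta_e},\qquad\text{so that}\qquad\frac{B^2}{D}\le H\le\frac{mB^2}{\Delta}.$$

Pinsker's inequality gives $\mathrm{KL}(Q,\lambda)\ge2(\bar Q-\bar\lambda)^2/B^2$. By Cauchy–Schwarz, for positive rates,

$$\sum_{e\in U}(\bar Q_e-\bar\lambda_e)\ge z>0\quad\Longrightarrow\quad\sum_{e\in U}w_e\,\mathrm{KL}(Q_e,\lambda_e)\ge\frac{2z^2}{B^2\sum_{e\in U}1/w_e}.\tag{2}$$

**Lemma 1:** There is a plan $\alpha^\circ$ of cost $H/B^2$ with $\sum_{e\in P\setminus P^*}1/w_e\le\Delta_P^2$ for all $P\ne P^*$. Consequently $C(\nu)\le H/2$.

*Proof:* Maximize

$$\sum_{e\in E_0\setminus P^*}\frac{\log w_e}{\Delta_e}-\sum_P\alpha_P\Delta_P$$

over all plans. The objective tends to $-\infty$ as $\alpha\to\infty$ or as some $w_e\to0$, so a maximizer $\alpha^\circ$ exists. The first-order conditions are

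$$\sum_{e\in P\setminus P^*}\frac1{\Delta_ew_e}\le\Delta_P,\qquad\text{with equality if }\alpha_P^\circ>0.$$

Multiplying by $\alpha^\circ_P$ and summing over $P$ gives the cost. Since $\Delta_e\le\Delta_P$ for $e\in P\setminus P^*$, the stated inequality follows. By (2), the plan $B^2\alpha^\circ/2$ satisfies (1). ∎

## IV. ROUTING WITH LOCAL ALARMS

### IV-A. The RLA Algorithm

RLA takes an arbitrary integer $q\ge1$. Set $\kappa=1$ if the edges are known to be independent, and $\kappa=L$ otherwise. The algorithm runs in epochs $k=1,2,\dots$ with parameters

$$q_k=kq,\qquad\epsilon_k=1/q_k,\qquad\rho_k=B\epsilon_k,\qquad\ell_1=1,\quad\ell_{k+1}=\exp(\ell_k),$$

$$n_k=\left\lceil q_k^2\left(\ell_k+2\log\frac{2mq_kD}{B}\right)\right\rceil.$$

The number of stages in epoch $k$ is any integer

$$s_k\ge\exp\left(2^{k+2}m\,n_{k+1}D^2/B^2\right).\tag{3}$$

**Estimates.** In epoch $k$, use the grid $x_i=d_{\min}+i\rho_k$, $0\le i<q_k$. The *report* of edge $e$ lists its empirical distribution function at these points. Each value is rounded to the nearest multiple of $\epsilon_k$ and denoted $f_{e,i}$. Define

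$$\mathcal C_e=\{Q:|Q(x_i)-f_{e,i}|\le3\epsilon_k\text{ for all }i\},\qquad\hat\mu_e=d_{\max}-\rho_k\sum_if_{e,i}.$$

The set $\mathcal C_e$ is nonempty and convex. We have $\bar Q=d_{\max}-\int_{d_{\min}}^{d_{\max}}Q(x)\,dx$, and the Riemann sum on the grid has error at most $\rho_k$. Hence

$$|\bar Q-\hat\mu_e|\le4\rho_k\qquad\text{for all }Q\in\mathcal C_e.\tag{4}$$

Let $\hat P=\hat P_k$ be a shortest path under $\hat\mu$, and let $\hat\Delta_P=\hat\mu(P)-\hat\mu(\hat P)$.

**Plans.** A plan on the paths other than $\hat P$ is *safe* if $\sum_P\alpha_P\le mq_k^2$ and, for every $P\ne\hat P$, all $Q_e\in\mathcal C_e$ and all $\lambda_e$,

$$\sum_{e\in P\setminus\hat P}\bar\lambda_e\le\hat\mu(\hat P\setminus P)-5L\rho_k\quad\Longrightarrow\quad\sum_{e\in P\setminus\hat P}w_e\,\mathrm{KL}(Q_e,\lambda_e)\ge1+\epsilon_k.\tag{5}$$

By (4), the premise implies $\sum_{e\in P\setminus\hat P}(\bar Q_e-\bar\lambda_e)\ge\hat\Delta_P+L\rho_k$. By (2), condition (5) therefore holds whenever

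$$B^2\sum_{e\in P\setminus\hat P}1/w_e\le(\hat\Delta_P+L\rho_k)^2\qquad\text{for all }P\neq\hat P.\tag{6}$$

A safe plan always exists. For each $e\in E_0\setminus\hat P$, take a $\hat\mu$-shortest path $P^e\in\mathcal P$ through $e$, and add $LB^2/(\hat\Delta_{P^e}+L\rho_k)^2\le q_k^2$ to its rate. This *simple plan* satisfies (6).

RLA selects a safe plan whose estimated cost $\sum_P\alpha_P\hat\Delta_P$ is within $\epsilon_kB^2/D$ of the infimum. Each path uses exactly one edge at $S$, so the total rate and the estimated cost are both linear functions of $(w_e)_{e\in E}$. By Carathéodory's theorem for cones, we may take the plan to use at most $m$ paths. All nodes use the same deterministic selection and tie-breaking rules.

> **Initialization (round 0).** The echo algorithm [21] builds a spanning tree and collects the neighbor lists at $S$, using $2m$ messages. Then $S$ broadcasts the topology on the tree.
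>
> **Epoch $k$.**
>
> 1. *Survey.* For each $e\in E_0$, send $n_k$ packets on a fixed path through $e$. The node forwarding them over $e$ forms the report of $e$ from these samples.
> 2. *Exchange.* Collect the reports up the tree and broadcast them down. Every node computes $\hat P_k$ and the plan $\alpha$. If $k>1$, epoch $k-1$ had no alarm, and $\hat P_k=\hat P_{k-1}$, set $b_k=b_{k-1}s_{k-1}$. Otherwise set $b_k=1$.
> 3. *Warm-up.* Send $n_k$ packets on $\hat P_k$ and on each path with $\alpha_P>0$.
> 4. *Stages $s=1,\dots,s_k$.* Send *probes* on each path $P$ until it has had $\lceil\kappa\alpha_P\log s\rceil$ probes in this epoch. Then send a block of $b_k$ *exploitation packets* on $\hat P_k$.
>
> **Local test.** For each edge $e$ on which it forwards, a node keeps the empirical distribution of its observations since the start of step 3. At the end of step 3 and after every later packet of the epoch, it checks that this distribution lies in $\mathcal C_e$. If not, it floods an alarm on the tree and the epoch ends.

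Fig. 1. The RLA policy.

Probes are ordinary data packets. Every node can compute the schedule, so packets need no header.

### IV-B. Analysis of Regret and Message Complexity

**Theorem 1:** RLA has the following properties.

(a) On every sample path and for all $T\ge1$,

$$A(T)\le2\log^*T+3,\qquad M(T)\le2|E|+|V|(4\log^*T+5).$$

Moreover, let $g\ge0$ be any nondecreasing unbounded function, and choose the $s_k$ so that $g(s_k)\ge k$. Then $\mathbb E M(T)\le2|E|+|V|(2g(T)+4)$.

(b) For every $q$ and every instance, $R(T)=O(\log^2T)$. If the shortest path is unique, then

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\kappa\,C(\nu)\le\frac{\kappa H}2.$$

(c) If the shortest path is unique and $q\ge32LB/\Delta$, then for all $T\ge1$,

$$R(T)\le7\kappa H\log T+30|E|Dn_1.$$

Given a bound $c\le\Delta$ as in [1], part (c) applies with $q=\lceil32LB/c\rceil$. Its additive term is polynomial, since $n_1=O(q^2\log(2mqD/B))$.

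The proof uses three lemmas. Call epoch $k$ *fine* if $32L\rho_k\le\Delta$. Call it *good* if every empirical distribution function formed in its survey or checked in its tests is within $\epsilon_k$ of the true one at all grid points. Otherwise call it *bad*.

**Lemma 2:** Given the history before epoch $k$, the probability that the epoch is bad is at most

$$p_k=\frac{B^2}{mq_k^2D^2\ell_{k+1}^2}.$$

A good epoch has no alarm and has $\nu_e\in\mathcal C_e$ for all $e\in E_0$. In a good fine epoch, $\hat P$ is a shortest path.

*Proof:* There are at most $3m$ streams of samples: one per edge in the survey, and one per edge and direction in the tests. Each stream is i.i.d., because its slots are fixed before it starts. The maximal form of Hoeffding's inequality says that running averages of i.i.d. $[0,1]$ variables satisfy

$$\mathbb P\big(\exists j\ge n:\ |\bar X_j-\mathbb EX|>\epsilon\big)\le2\exp(-2n\epsilon^2).$$

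A union bound over streams and grid points gives $6mq_k\exp(-2n_k\epsilon_k^2)\le p_k$.

In a good epoch, each $f_{e,i}$ is within $3\epsilon_k/2$ of $\nu_e(x_i)$, and hence within $5\epsilon_k/2$ of every tested value. If the epoch is also fine, (4) gives $|\hat\mu(P)-\mu(P)|\le4L\rho_k\le\Delta/8$ for all $P$. ∎

**Lemma 3:** Let epoch $k$ be fine, and condition on the history through its exchange. If $\hat P$ is not a shortest path, then the exploitation block of stage $s$ starts with probability at most $s^{-1-\epsilon_k}$.

*Proof:* The schedule prescribes a fixed number $j_e$ of samples of edge $e$ from the start of the warm-up to the start of that block. The block starts only if all tests have passed. By convexity, the empirical distribution of these $j_e$ samples, pooled over both directions, then lies in $\mathcal C_e$.

Suppose first that $\mu_e>\hat\mu_e+5\rho_k$ for some $e\in\hat P$. By (4), the empirical mean of this edge must be below $\mu_e-\rho_k$. This has probability at most $\exp(-2\epsilon_k^2j_e)$. Since $j_e\ge n_k+s-1$,

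$$\epsilon_k^2j_e\ge\log q_k^2+s/q_k^2\ge\log s.$$

The probability is thus at most $s^{-2}$.

Otherwise, let $P^*$ be a shortest path. Then

$$\mu(P^*\setminus\hat P)\le\mu(\hat P\setminus P^*)-\Delta\le\hat\mu(\hat P\setminus P^*)-5L\rho_k.$$

Put $I_e=\inf_{Q\in\mathcal C_e}\mathrm{KL}(Q,\nu_e)$. Condition (5), with $P=P^*$ and $\lambda=\nu$, gives

$$\sum_{e\in P^*\setminus\hat P}w_eI_e\ge1+\epsilon_k.\tag{7}$$

The empirical distribution of $j\ge1$ samples from $\nu_e$ lies in $\mathcal C_e$ with probability $\pi\le\exp(-jI_e)$ [18]. Indeed, conditioned on this event, the samples have a common marginal $Q\in\mathcal C_e$. The divergence of their joint law from $\nu_e^{\otimes j}$ equals $-\log\pi$ and is at least $j\,\mathrm{KL}(Q,\nu_e)$.

Every edge with $w_e>0$ has $j_e\ge\max\{1,\kappa w_e\log s\}$. If $\kappa=1$, multiply the bounds over these independent edges and use (7). If $\kappa=L$, use only the edge with the largest term in (7), which is at least $(1+\epsilon_k)/L$. ∎

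**Lemma 4:** Suppose the shortest path is unique. For fine $k$, let $c_k$ be the largest true cost of the selected plan over all reports with $\nu_e\in\mathcal C_e$ for all $e$. Then $c_k\le14H/3$ and $\limsup_kc_k\le C(\nu)$.

*Proof:* For such reports $\hat P=P^*$, and for $P\ne P^*$,

$$|\hat\Delta_P-\Delta_P|\le\frac{8L\rho_k}{\Delta}\,\Delta_P\le\frac{\Delta_P}4.\tag{8}$$

The plan $2B^2\alpha^\circ$ from Lemma 1 satisfies (6). Its cost is $2H$ and its total rate is at most $2H/\Delta\le mq_k^2$, so it is safe. Applying (8) twice gives $c_k\le\frac43\left(\frac54\cdot2H+H\right)=14H/3$.

Now fix $\eta>0$ and a plan $\alpha$ satisfying (1), with edge rates $w_e$. We claim that $(1+\eta)\alpha$ is safe for all these reports once $k$ is large. The bound on the total rate clearly holds for large $k$. Suppose (5) fails for infinitely many $k$, with witnesses $P$, $Q^k$ and $\lambda^k$. By compactness, pass to a subsequence on which $P$ is fixed and each $\lambda_e^k$ converges weakly to some $\lambda_e$.

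The distribution functions of $Q_e^k$ and $\nu_e$ differ by at most $6\epsilon_k$ on a grid of mesh $\rho_k$. Hence $Q^k_e\to\nu_e$ weakly. Since $\mathrm{KL}$ is jointly lower semicontinuous under weak convergence [22],

$$\sum_{e\in P\setminus P^*}w_e\,\mathrm{KL}(\nu_e,\lambda_e)\le\frac1{1+\eta}.$$

By (4) and the premise of (5), $\sum_{e\in P\setminus P^*}\bar\lambda^k_e<\mu(P^*\setminus P)$. Therefore

$$\sum_{e\in P\setminus P^*}\bar\lambda_e\le\mu(P^*\setminus P),\qquad|P\setminus P^*|\,d_{\min}<\mu(P^*\setminus P).$$

Mix each $\lambda_e$ with a point mass at $d_{\min}$ of weight $\gamma>0$. The premise of (1) then holds, and each divergence grows by at most $-\log(1-\gamma)$. For small $\gamma$ this contradicts (1), which proves the claim.

The relative error in (8) and the selection tolerance both tend to zero. Thus $\limsup_kc_k\le(1+\eta)\sum_P\alpha_P\Delta_P$. Take the infimum over $\alpha$ and $\eta$. ∎

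*Proof of Theorem 1:*

*Messages.* Initialization uses at most $2m+|V|$ messages. An epoch has one exchange and at most one alarm round, and each uses at most $2(|V|-1)$ messages. Epoch $k$ communicates only after a survey of at least $n_k\ge\ell_k$ packets. So at most $1+\log^*T$ epochs communicate by round $T$. This proves the sample-path bounds.

Put $\delta_K=\sum_{k\ge K}\ell_{k+1}^{-2}$. Then $\sum_{k\ge K}p_k\le\delta_K<0.14$. By Lemma 2, an alarm requires a bad epoch, and

$$\text{epoch }k+1\text{ starts by slot }T\text{ only if epoch }k\text{ is bad or }s_k\le T.\tag{9}$$

At most $g(T)$ indices have $s_k\le T$. Hence $\mathbb EM(T)\le2m+|V|(3+2g(T)+4\delta_1)$, which completes (a).

For the regret, assume that some path is suboptimal, since otherwise $R(T)=0$. Fix a fine index $K$. The epochs before $K$ have deterministically bounded length. We divide the packets of the remaining epochs into three classes.

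*Surveys, warm-ups and rounding.* The survey, the warm-up and the rounding of probe counts account for at most $4mn_k$ packets in epoch $k$. Since $2\log k\le\ell_k$, we have $n_k\le3k^2\ell_kn_1$. Thus

$$\sum_{k\ge1}p_kn_{k+1}\le3n_1\sum_{k\ge2}k^2/\ell_k\le6.2\,n_1.$$

If $s_k\le T$, then (3) gives $4mDn_{k+1}\le2^{-k}(B^2/D)\log T$. By (9), this class contributes at most

$$4mD(n_K+6.2\,n_1)+2^{1-K}(B^2/D)\log T.\tag{10}$$

*Exploitation packets.* Let $Y_k$ indicate that $\hat P_k$ is not a shortest path, and put $u_k=\mathbb E[b_kY_k]$. For $k>K$, the rule for $b_k$ gives

$$b_kY_k\le Y_k\big(1+b_{k-1}s_{k-1}Y_{k-1}\mathbf 1\{\text{no alarm in epoch }k-1\}\big).$$

Apply Lemma 2 to epoch $k$, and then Lemma 3 to the last stage of epoch $k-1$. This gives $u_k\le p_k(1+u_{k-1})$.

Let $\beta=\prod_{k<K}s_k\ge1$. Then $u_K\le\beta p_K$, and by induction $u_k\le2\beta p_k$ for all $k\ge K$. Since $\sum_ss^{-1-\epsilon_k}\le2q_k$, Lemma 3 bounds the contribution of this class by

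$$D\sum_{k\ge K}2q_ku_k\le4\beta D\delta_K\le\beta D.\tag{11}$$

*Probes.* Let $\sigma_k\le T$ be the last stage of epoch $k$ begun by slot $T$, with $\sigma_k=1$ if there is none. Apart from rounding, the probes of that epoch contribute at most

$$\kappa\Big(\sum_P\alpha_P\Delta_P\Big)\log\sigma_k\le\kappa Dmq_k^2\log T.\tag{12}$$

Summing over $k\le1+\log^*T$ and adding (10) and (11) gives $R(T)=O(\log^2T)$ on every instance.

Assume now that the shortest path is unique. By (12) and Lemma 2, the probes of bad epochs contribute at most $\kappa\delta_K(B^2/D)\log T$ in expectation.

Consider a string of consecutive good epochs $i,\dots,k$, with $i\ge K$, all begun by slot $T$. We claim that $\sigma_i\cdots\sigma_k\le T$. This is clear if $i=k$. If $i<k$, these epochs all select $P^*$ and raise no alarm, so

$$\sigma_i\cdots\sigma_k=s_i\cdots s_{k-1}\,\sigma_k\le b_k\sigma_k.$$

Epoch $k-1$ sent $b_k$ exploitation packets, and epoch $k$ has sent at least $b_k(\sigma_k-1)$. Hence $b_k\sigma_k\le T$, as claimed.

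The probes of the whole string therefore contribute at most $\kappa\bar c_K\log T$, where $\bar c_K=\sup_{k\ge K}c_k$. Maximal strings are separated by bad epochs, so their expected number is at most $1+\delta_K$.

*Total.* Adding the three classes,

$$R(T)\le\Big[\kappa(1+\delta_K)\bar c_K+(\kappa\delta_K+2^{1-K})\frac{B^2}D\Big]\log T+R_K,$$

where $R_K<\infty$ does not depend on $T$. Divide by $\log T$, let $T\to\infty$, and then let $K\to\infty$. Lemmas 4 and 1 give (b).

Under the hypothesis of (c) we may take $K=1$. The bracket is then at most $\kappa H(1.14\cdot\frac{14}3+1.14)<7\kappa H$. By (10) and (11), $R_1\le28.8\,mDn_1+D\le30\,mDn_1$. ∎

We add four remarks on the scope of the theorem.

- *Message length.* An alarm is one bit. An exchange message has at most $mq_k\lceil\log_2(q_k+1)\rceil$ bits. For a fixed network and fixed $q$, the total number of bits is $(\log^*T)^{2+o(1)}$ at most.
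- *Computation.* We do not claim that the near-optimal plan can be found in polynomial time. The simple plan can, because each $P^e$ is given by a minimum-cost flow. By (8), its cost in a good fine epoch is at most $16LH/9$. With that plan, (a) is unchanged and (c) holds with $LH$ in place of $H$.
- *Unknown gap.* If $q<32LB/\Delta$, part (b) still holds, but the early epochs may be extremely long. No polynomial finite-time bound is claimed in that case.
- *Bounded expected communication.* Under the hypothesis of (c), one may set every $s_k=\infty$, so that only alarms end epochs. The proof with $K=1$ still gives (c), and $\mathbb EM(\infty)\le2|E|+4|V|$.

### IV-C. Lower Bounds

The bounds below hold even if the nodes know the topology, share randomness, send messages of any length and write arbitrary headers at no charge. They rely on routes being loop-free, since a packet sent back toward the source could itself serve as a message.

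**Theorem 2:** Let the edges be independent.

(a) Every consistent policy, centralized or not, has $\liminf_TR(T)/\log T\ge C(\nu)$ whenever the shortest path is unique.

For (b) and (c), let $G$ be a cycle on $2h+2$ nodes, $h\ge1$, with $S$ and $F$ antipodal.

(b) Suppose that $R(T)\le(\log T)^{O(1)}$ on each instance. Then any deterministic almost-sure bound on $A(T)$, valid for all instances, is at least $(2-o(1))\log^*T$. Any such bound on $M(T)$ is at least $(h-o(1))\log^*T$.

(c) Suppose a consistent policy attains $C(\nu)$ whenever the shortest path is unique. Then on some such instance it sends infinitely many messages almost surely.

*Proof of (a):* Let $N_P(T)$ and $N_e(T)$ count the uses of path $P$ and edge $e$. Assume the lower limit is finite. Take a subsequence that attains it and on which $\mathbb EN_P(T)/\log T\to\alpha_P$ for all $P\ne P^*$. It suffices to show that $\alpha$ satisfies (1).

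Let $\lambda$ satisfy the premise of (1), and set $\lambda_e=\nu_e$ outside $P\setminus P^*$. Mixing each $\lambda_e$ with a little of $\nu_e$ preserves the premise and makes the divergences finite without increasing them. Write $\mathrm{kl}$ for the Bernoulli divergence and put $Z=N_{P^*}(T)/T$. The change-of-measure inequality [20] gives

$$\sum_e\mathbb E_\nu[N_e(T)]\,\mathrm{KL}(\nu_e,\lambda_e)\ge\mathrm{kl}(\mathbb E_\nu Z,\mathbb E_\lambda Z).$$

The path $P^*$ is suboptimal under $\lambda$. Consistency therefore gives $\mathbb E_\nu Z\to1$ and $\mathbb E_\lambda Z=o(T^{a-1})$ for all $a>0$. The right side is at least $(1-o(1))\log T$, which proves (1). ∎

*Proof of (b):* Number the two paths $0$ and $1$. Give every edge the weight $d_{\min}$, except the last edge of each path. That edge has weight $d_{\max}$ with some probability, called the *parameter* of the path, and $d_{\min}$ otherwise. Let $\mathcal F_t$ be generated by all random seeds and the weights observed through slot $t$.

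*Step 1: forecasting the routes.* For $1\le i\le h$, cut $i$ separates the nodes at distance less than $i$ from $S$ from the others. Say that the cut is *crossed* when a message passes over it toward $S$. Let $\tau_0=0$. Let $\tau_{k+1}$ be the first round by which at least $h/2$ different cuts have been crossed after round $\tau_k$. Then

$$\tau_k\le T\quad\Longrightarrow\quad A(T)\ge k\ \text{ and }\ M(T)\ge kh/2.\tag{13}$$

The source side of a cut observes only constant weights and receives no packet from the other side. So the routes that $S$ would choose, if cut $i$ were never crossed after $\tau_k$, form an $\mathcal F_{\tau_k}$-measurable sequence.

For $\tau_k<t\le\tau_{k+1}$, more than half of the cuts are still uncrossed when packet $t$ leaves. Its route is thus the majority vote of these $h$ sequences. Define the *forecast* to be the actual routes through $\tau_k$, followed by this vote, with ties going to path $0$. It is $\mathcal F_{\tau_k}$-measurable and correct through slot $\tau_{k+1}$.

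*Step 2: forcing one more round.* Fix $J\ge1$ and parameters $\frac23\ge\theta_{-1}>\theta_0>\dots>\theta_J\ge\frac13$. In instance $j\in\{0,\dots,J\}$, path $j\bmod2$ has parameter $\theta_j$ and the other path has parameter $\theta_{j-1}$. Choose $a\ge1$ so that, in all these instances and for large $u$, the expected number of suboptimal routes among the first $u$ is at most $(\log u)^a$.

Fix $j<J$. Instances $j$ and $j+1$ differ on one path only, which is suboptimal in the first and optimal in the second. Let $N(t)$ count its uses. Each use changes the likelihood ratio by a factor of at most $2$. Hence, for $U\in\mathcal F_{\tau_k}$ on which $\tau_k<\infty$ and $N(\tau_k)\le r$,

$$e^{-r}\,\mathbb P_j(U)\le\mathbb P_{j+1}(U)\le e^r\,\mathbb P_j(U).\tag{14}$$

Let $u$ be a large integer. Suppose $U=\{\tau_k\le u,\ N(\tau_k)\le r\}$ has $\mathbb P_j(U)\ge p$, and that

$$r':=\frac{4(\log u)^a}p\le\frac u2,\qquad u^{-1/2}\le\frac{pe^{-r}}4.\tag{15}$$

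We claim that $U'=\{\tau_{k+1}\le u,\ N(\tau_{k+1})\le r'\}$ satisfies

$$\mathbb P_j(U')\ge p/4\qquad\text{or}\qquad\mathbb P_{j+1}(U')\ge pe^{-r}/4.\tag{16}$$

Let $\tilde N$ be the count under the forecast. If $N(u)\ne\tilde N(u)$, then $\tau_{k+1}\le u$ and $N(\tau_{k+1})\le\min\{N(u),\tilde N(u)\}$. There are two cases.

- Suppose $\mathbb P_j(U,\tilde N(u)>r')\ge p/2$. Markov's inequality gives $\mathbb P_j(N(u)>r')\le p/4$. On the remaining part, $N(u)\le r'<\tilde N(u)$, so $U'$ occurs.
- Otherwise, (14) gives $\mathbb P_{j+1}(U,\tilde N(u)\le r')\ge pe^{-r}/2$. Markov's inequality gives $\mathbb P_{j+1}(N(u)\le u/2)\le2(\log u)^a/u\le u^{-1/2}$. On the remaining part, $\tilde N(u)\le r'<N(u)$, so $U'$ occurs.

This proves (16).

*Step 3: two rounds per exponential.* Let $\Pi(k,j,x)$ be the statement $\mathbb P_j(\tau_k\le x)\ge1/x$. Suppose it holds with $j<J$ and $x$ large. Put $y=x^{a+2}$ and $\phi(x)=\lceil e^{7y}\rceil$.

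Apply Step 2 with $p=1/x$, $r=x$ and $u=\lceil e^{3x}\rceil$. Condition (15) holds and $r'\le y$. In either case of (16), using (14) in the second,

$$\mathbb P_j\big(\tau_{k+1}\le\lceil e^{3x}\rceil,\ N(\tau_{k+1})\le y\big)\ge e^{-2y}.$$

Apply Step 2 again at index $k+1$, with $p=e^{-2y}$, $r=y$ and $u=\phi(x)$. Condition (15) holds, and $e^{-3y}/4\ge1/\phi(x)$. We obtain $\Pi(k+2,i,\phi(x))$ for some $i\in\{j,j+1\}$.

If $j=J$, use instead the fact that each slot changes the likelihood ratio between instances $J$ and $0$ by a factor of at most $2$. Then $\Pi(k,J,x)$ implies $\Pi(k,0,\phi(x))$. Call this a reset.

Start from $\Pi(0,0,x_0)$ with $x_0$ large, and iterate $n$ times. At most $n/(J+1)$ iterations are resets. For large $x$ we have $\phi(x)^{a+3}\le\exp(x^{a+3})$. So the $n$th iterate of $\phi$ at $x_0$ is at most $T$ for some $n=\log^*T-O(1)$. In one of the instances, therefore, $\tau_k\le T$ has positive probability for some

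$$k\ge\frac{2J}{J+1}\big(\log^*T-O(1)\big).$$

Since $J$ is arbitrary, (13) proves (b). ∎

*Proof of (c):* Use the same weights, with parameter $1/3$ on path $0$ and $\theta\in(1/3,2/3)$ on path $1$. Let $N(T)$ count the uses of path $1$, and put $r(\theta)=1/\mathrm{kl}(\theta,1/3)$.

Any alternative in (1) gives the last edge of path $1$ mass less than $1/3$ at $d_{\max}$. So the rate $r(\theta)$ satisfies (1), and the hypothesis gives $\limsup_T\mathbb E_\theta N(T)/\log T\le r(\theta)$. For a consistent policy, [2, Theorem 2] gives

$$\mathbb P_\theta\big(N(T)\ge(1-\eta)r(\theta)\log T\big)\to1\qquad\text{for all }\eta>0.$$

Together these show that $N(T)/\log T\to r(\theta)$ in probability.

Fix $t$, and let $Z_t$ be the event that no message is sent after round $t$. On $Z_t$, the count $N(T)$ equals an $\mathcal F_t$-measurable variable $\tilde N_t(T)$ whose definition does not involve $\theta$.

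Suppose $\mathbb P_\theta(Z_t)>0$. Then $U_\theta=\{\mathbb P_\theta(Z_t\mid\mathcal F_t)>0\}$ has positive probability. Conditioning on $\mathcal F_t$ shows that $\tilde N_t(T)/\log T\to r(\theta)$ in probability on $U_\theta$. All the measures $\mathbb P_\theta$ are equivalent on $\mathcal F_t$, so both statements also hold under $\mathbb P_{1/2}$.

Since $r$ is injective, these sets $U_\theta$ are pairwise disjoint up to null sets. Only countably many $\theta$ can therefore have $\mathbb P_\theta(Z_t)>0$. Taking the union over $t$ shows that $M(\infty)=\infty$ almost surely for all but countably many $\theta$. ∎

## V. CONCLUSION

With independent edge weights, distributed loop-free routing can match the asymptotic regret of the best centralized learner. The worst-case number of communication rounds required is $(2+o(1))\log^*T$, and accepting any polylogarithmic regret does not reduce it. The best constant in the message count for a given topology remains open.
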